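\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tp}{^{\mathsf T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The Approximability of the Inverse Ising Problem for Well-Conditioned Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Analytic formulae are widely used in place of maximum likelihood for the inverse Ising problem. We ask how much likelihood such a formula, or any efficient algorithm, can guarantee. We consider arbitrary data on $n$ spins whose covariance matrix has smallest eigenvalue at least a fixed $\delta>0$, and we measure a model by its log-likelihood gain over independent spins. We prove that a damped mean-field formula always attains a fraction $\Omega(\ln n/n)$ of the optimal gain. Under the exponential time hypothesis, and for $\delta$ below an absolute constant, no polynomial-time algorithm improves this guarantee by more than a constant factor. Assuming only $\mathrm P\neq\mathrm{NP}$, none attains a fraction $n^{\varepsilon-1}$, even if some Ising model is promised to describe the data with $n^{\varepsilon}$ nats per sample. The proof gives an unconditional result as well: there are Ising models with well-conditioned covariance whose entropy and sum of squared pair covariances are both $O(\ln n)$. No bound is imposed on the couplings.
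\end{abstract}

\section{Introduction}
The Ising model is the distribution of maximum entropy with given means and covariances of binary variables. It is fitted to neural, genetic and many other kinds of data \cite{schneidman,review}. An exact fit requires the partition function, so the couplings are often read off the inverse covariance matrix by an analytic formula instead.

Sano \cite{sano} derived such a formula from the tree-reweighted approximation \cite{trw}. The aim was to remove iteration while retaining a rigorous bound on the likelihood. This raises two questions. What fraction of the optimal likelihood gain can an analytic formula guarantee? How much better can an iterative algorithm do?

We answer both questions up to constant factors for well-conditioned data. Suppose that the smallest eigenvalue of the covariance matrix is at least a fixed $\delta>0$. A damped mean-field formula then attains a fraction $\Omega(\ln n/n)$ of the optimal gain. If $\delta$ is below an absolute constant and the exponential time hypothesis holds, no polynomial-time algorithm guarantees a fraction of larger order. In this worst-case sense, the analytic formula is as good as any efficient method.

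One might have expected a constant fraction. The gain of the formula is governed by the size of the pair correlations, and weak correlations would seem to permit a large entropy. We show that they need not. In our examples, the squared pair covariances sum to $O(\ln n)$ and the covariance matrix has no large eigenvalue. Nevertheless, every distribution with these means and covariances has entropy $O(\ln n)$. The examples are towers in which each layer determines a layer of twice its size while being almost uncorrelated with it. They use couplings that grow with $n$.

Section~\ref{s:problem} defines the problem and states the results. Section~\ref{s:formula} proves the guarantee for the formula. Section~\ref{s:tower} constructs the tower, and Section~\ref{s:hard} uses it to prove hardness. Earlier work is discussed in Section~\ref{s:related}, and Section~\ref{s:con} concludes.

\section{Ising Model and Likelihood Gain}\label{s:problem}

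\subsection{The inverse problem}
For $s\in\{\pm1\}^n$ and $\theta=(J,h)$, the energy is
\begin{align}
\mathcal E(s)=-\sum_{i<j}J_{ij}s_is_j-\sum_ih_is_i .
\end{align}
All pairs may interact, and all spins are observed. A dataset is an explicit list of configurations. We write $\avg{\cdot}_D$ for its average, $m$ for its mean and $C$ for its covariance matrix. The log-likelihood is
\begin{align}
l(\theta)=-\avg{\mathcal E}_D-\ln\sum_se^{-\mathcal E(s)} .
\end{align}
Let $\pi_m$ be the product distribution with mean $m$, and let $\mathcal H$ denote entropy. The best independent model has log-likelihood $-\mathcal H(\pi_m)$. The \emph{gain} and the optimal gain are
\begin{align}
G(\theta)=l(\theta)+\mathcal H(\pi_m),\qquad G^*=\sup_\theta G(\theta).
\end{align}
Thus $0\le G^*\le n\ln2$. The quantity $G^*$ is the pairwise multi-information used in \cite{schneidman}.

For every distribution $\nu$, the Gibbs inequality gives
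\begin{align}
l(\theta)\le\avg{\mathcal E}_\nu-\avg{\mathcal E}_D-\mathcal H(\nu).\label{e:gibbs}
\end{align}
In particular, if $\nu$ has mean $m$ and covariance $C$, then
\begin{align}
G^*\le\KL(\nu\|\pi_m).\label{e:dual}
\end{align}
We also use the elementary bound
\begin{align}
\KL(\pi_{m+u}\|\pi_m)\le\sum_i u_i^2/(1-m_i^2).\label{e:chi}
\end{align}

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. We measure the total correlation by
\begin{align}
F=\sum_{i\ne j}C_{ij}^2,\qquad S=\sum_iC_{ii}(C^{-1})_{ii}-n .
\end{align}
Suppose that $C\succeq\delta I$. The eigenvalues $\lambda_k$ of the correlation matrix $R$ are at least $\delta$ and sum to $n$. Hence $S=\sum_k(\lambda_k-1)^2/\lambda_k$ and $\lambda_k\le S+2$, which gives
\begin{align}
-\ln\det R\le S,\qquad \delta^3S\le F\le S(S+2).\label{e:SF}
\end{align}

\subsection{Main results}
Let $\hat\theta$ be the damped mean-field solution
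\begin{align}
\hat J_{ij}&=-\frac{\delta^3}{16}(C^{-1})_{ij}\quad(i\ne j),\nonumber\\
\hat h_i&=\operatorname{arctanh}m_i-\sum_{j\ne i}\hat J_{ij}m_j .\label{e:formula}
\end{align}

\begin{theorem}\label{t:formula}
For every $\delta\in(0,1]$ there is $A=A(\delta)$ such that every dataset with $C\succeq\delta I$ satisfies
\begin{align}
G(\hat\theta)\ge\frac{\delta^3}{64}S,\qquad G^*\le e^{AS}-1.\label{e:main}
\end{align}
Consequently,
\begin{align}
G(\hat\theta)\ge\frac{\delta^3}{64A}\ln(1+G^*)\ge\frac{\delta^3}{64A}\,\frac{\ln n}{n}\,G^*.\label{e:ratio}
\end{align}
\end{theorem}

The exponential in (\ref{e:main}) is unavoidable. The next two theorems concern matrices with
\begin{align}
\delta_0I\preceq C\preceq\delta_0^{-1}I,\label{e:cond}
\end{align}
where $\delta_0>0$ is a sufficiently small absolute constant.

\begin{theorem}\label{t:gap}
For infinitely many $n$ there is an Ising model on $n$ spins whose covariance matrix satisfies (\ref{e:cond}) and $F=O(\ln n)$, and whose entropy is $O(\ln n)$. All but $O(\ln n)$ of its spins have mean zero.
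\end{theorem}

We use the exponential time hypothesis (ETH) in the following equivalent form \cite{ipz}: for some $\eta_0>0$, satisfiability of 3-CNF formulae with $N$ clauses cannot be decided in time $O(2^{\eta_0N})$. Algorithms are deterministic and output rational parameters.

\begin{theorem}\label{t:hard}
Let $k(n)\le\sqrt n$. Assume either that ETH holds and $k(n)/\ln n\to\infty$, or that $\math\mathrm P\ne\mathrm{NP}$ and $k(n)=n^\varepsilon$ for a fixed $\varepsilon>0$. On datasets satisfying (\ref{e:cond}), no polynomial-time algorithm performs either of the following tasks.
\begin{enumerate}
\item[(a)] Under the promise $\sup_\theta l(\theta)\ge-k(n)$, find $\theta$ with $G(\theta)\ge k(n)$.
\item[(b)] Distinguish the case $\sup_\theta l(\theta)\ge-k(n)$ from the case $G^*\le k(n)$.
\end{enumerate}
\end{theorem}

The promise in (a), together with (\ref{e:cond}), implies $G^*=\Omega(n)$. Therefore, under ETH and for every fixed $\delta\le\delta_0$, the best fraction of $G^*$ that can be guaranteed in polynomial time on data with $C\succeq\delta I$ is $\Theta(\ln n/n)$. Formula (\ref{e:formula}) attains it.

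\section{Guarantee for the Analytic Formula}\label{s:formula}

\subsection{Lower bound on the gain}
Put $x=s-m$ and $\alpha=\delta^3/16$, and give $\hat J$ a zero diagonal. The model $\hat\theta$ is proportional to $\pi_m(s)\exp(x\tp\hat Jx/2)$, so
\begin{align}
G(\hat\theta)=\frac{\alpha S}2-\ln\avg{e^{x\tp\hat Jx/2}}_{\pi_m}.
\end{align}
We have $\|\hat J\|\le\alpha/\delta\le1/16$ and
\begin{align}
\|\hat J\|_{\rm F}^2\le\alpha^2\delta^{-2}\|R^{-1}-I\|_{\rm F}^2\le\alpha^2\delta^{-3}S .
\end{align}

We apply the usual decoupling argument \cite{rv}. Let $\Omega$ be a uniformly random set of spins, and let $J'$ be the block of $\hat J$ between $\Omega$ and its complement. Then $x\tp\hat Jx/2$ is the average of $2x_\Omega\tp J'x_{\Omega^c}$ over $\Omega$. By Hoeffding's lemma, replacing $x_\Omega$ and then $x_{\Omega^c}$ by standard Gaussian vectors can only increase the exponential moment. That moment is therefore at most
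\begin{align}
\det(I-4(J')\tp J')^{-1/2}\le\exp(4\|\hat J\|_{\rm F}^2).
\end{align}
Jensen's inequality now gives $G(\hat\theta)\ge\alpha S/2-4\alpha^2\delta^{-3}S=\delta^3S/64$.

\subsection{Distributions with prescribed moments}
To bound $G^*$, we construct a distribution for use in (\ref{e:dual}). In the next two lemmas, $0<a\le1$, the vector $m$ satisfies $|m_i|\le1-a$, and $\Gamma$ is a symmetric matrix with zero diagonal and rows $\Gamma_i$. We say that $\nu$ \emph{realizes} $(m,\Gamma)$ if it has mean $m$ and off-diagonal covariances $\Gamma$.

\begin{lemma}\label{l:gauss}
If $\|\Gamma\|\le a^2/4$, then some $\nu$ realizes $(m,\Gamma)$ with $\KL(\nu\|\pi_m)\le2a^{-4}\|\Gamma\|_{\rm F}^2$.
\end{lemma}
\begin{proof}
Put $\Gamma'_{ij}=\Gamma_{ij}/((1-|m_i|)(1-|m_j|))$ and $Z_{ij}=\sin(\pi\Gamma'_{ij}/2)$. Then $\|\Gamma'\|\le1/4$. The absolute row sums of $Z-\pi\Gamma'/2$ are at most $\sum_j|\Gamma'_{ij}|^3\le1/64$, so $\|Z\|<1/2$.

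Let $g$ be a centered Gaussian vector with covariance $I+Z$. By the arcsine formula, its signs have off-diagonal covariances $\Gamma'$. Independently for each $i$, set $s_i=\sgn m_i$ with probability $|m_i|$, and set $s_i=\sgn g_i$ otherwise. This realizes $(m,\Gamma)$. The same procedure maps a standard Gaussian vector to $\pi_m$. By data processing, the divergence is at most
\[
-\tfrac12\ln\det(I+Z)\le\tfrac12\|Z\|_{\rm F}^2\le2a^{-4}\|\Gamma\|_{\rm F}^2 .\qedhere
\]
\end{proof}

A large operator norm can be allowed if the rows are small.

\begin{lemma}\label{l:spread}
There is $A=A(a)$ with the following property. Suppose that $\diag(1-m_i^2)+\Gamma\succeq aI$ and
\begin{align}
\epsilon^2:=(1+\|\Gamma\|)^2\sum_i|\Gamma_i|^4\le1/A .
\end{align}
Then some $\nu$ realizes $(m,\Gamma)$ with $\KL(\nu\|\pi_m)\le A(1+\|\Gamma\|_{\rm F}^2)$.
\end{lemma}
\begin{proof}
Implicit constants depend only on $a$. Put $t=a/4$ and
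\[
\Sigma=\diag(1-m_i^2)+\Gamma/(1-t)\succeq(a/2)I .
\]
Write $\Sigma=L\Delta L\tp$, with $L$ unit lower triangular and $\Delta$ diagonal. Then $a/2\le\Delta_i\le1$ and $\|L\|^2=O(1+\|\Gamma\|)$. Put $\rho_i=\sum_{j<i}L_{ij}^2$. The identity
\[
\sum_{j<i}L_{ij}^2\Delta_j=\Sigma_{i,<i}(\Sigma_{<i,<i})^{-1}\Sigma_{<i,i}
\]
shows that $\rho_i=O(|\Gamma_i|^2)$.

We define a distribution $\nu_1$ by drawing the spins in order. At step $i$, put $v_i=\sum_{j<i}L_{ij}\xi_j$, and let $u_i$ be $v_i$ clipped to $[-a,a]$. Draw $s_i$ with conditional mean $m_i+u_i$, and put $\xi_i=s_i-m_i-u_i$. The $\xi_i$ are martingale differences of conditional range at most two. Hence $\avg{v_i}=0$, $\avg{v_i^2}\le\rho_i$ and, by the Azuma--Hoeffding inequality, $\avg{v_i^4}=O(\rho_i^2)$. The chain rule and (\ref{e:chi}) give $\KL(\nu_1\|\pi_m)=O(\|\Gamma\|_{\rm F}^2)$.

Put $x=s-m$ and $r=u-v$, so that $x=L\xi+r$. Since $|r_i|\le v_i^2/a$, we have $\avg{r_i^2}=O(\rho_i^2)$. The matrix $\Delta'=\avg{\xi\xi\tp}$ is diagonal, and
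\[
\Delta_i'=1-m_i^2-2m_i\avg{r_i}-\avg{u_i^2}=\Delta_i+O(\rho_i).
\]
Bessel's inequality gives $\|\avg{\xi r\tp}\|_{\rm F}^2\le\avg{|r|^2}$. Expanding $xx\tp$, we obtain
\begin{align}
|\avg x_{\nu_1}|+\|\avg{xx\tp}_{\nu_1}-\Sigma\|_{\rm F}=O(\epsilon).\label{e:err}
\end{align}

We correct this error by taking $\nu=(1-t)\nu_1+t\nu_2$. The requirement that $\nu$ realize $(m,\Gamma)$ determines the first two moments of $\nu_2$. By (\ref{e:err}), the required mean is within $O(\epsilon)$ of $m$, and the required off-diagonal covariances have Frobenius norm $O(\epsilon)$. For large $A$, Lemma~\ref{l:gauss} with $a/2$ in place of $a$ provides $\nu_2$, and (\ref{e:chi}) then gives $\KL(\nu_2\|\pi_m)=O(\epsilon^2)$. Convexity of the divergence completes the proof.
\end{proof}

\subsection{Upper bound on the optimal gain}
Implicit constants now depend only on $\delta$. Note that $|m_i|\le1-\delta/2$. If $S$ is below a suitable constant, Lemma~\ref{l:gauss}, (\ref{e:dual}) and (\ref{e:SF}) give $G^*=O(S)$. It is therefore enough to prove
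\begin{align}
G^*=O\big((1+F)^6e^{S/\gamma}\big),\qquad\gamma=\delta^3/256.\label{e:goal}
\end{align}

We keep the data distribution on a set $U$ of spins and redraw the others. Start with all $i$ such that $\sum_{j\ne i}C_{ij}^2>\eta$, where $\eta=c(1+F)^{-5}$ and $c=c(\delta)$ is small. There are at most $F/\eta$ of them. Then add spins one at a time, as long as some $i\notin U$ satisfies
\begin{align}
|U|\,q_i>\gamma,\qquad q_i:=C_{iU}C_{UU}^{-1}C_{Ui}.
\end{align}
In the Cholesky expansion of $-\ln\det R$, every term is nonnegative, and an added spin contributes $-\ln(1-q_i/C_{ii})>\gamma/|U|$. The sum of these contributions is at most $S$. Summing the harmonic series, we see that the process stops with
\begin{align}
|U|\le(F/\eta)\,e^{S/\gamma}.\label{e:U}
\end{align}

Let $V$ be the complement of $U$. Draw $s_U$ from the data, and put $\mu=C_{VU}C_{UU}^{-1}(s_U-m_U)$. The stopping rule and the Cauchy--Schwarz inequality give
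\[
\mu_i^2\le4q_i|U|/\delta\le(\delta/8)^2
\]
for every value of $s_U$. Let $\Gamma$ be the off-diagonal part of the Schur complement $C_{VV}-\avg{\mu\mu\tp}\succeq\delta I$. Then
\[
\diag\big(1-(m_i+\mu_i)^2\big)+\Gamma\succeq(3\delta/4)I .
\]
Moreover, $|\Gamma_i|^2\le(1+\sqrt F/\delta)^2\sum_{j\ne i}C_{ij}^2$. Thus $\|\Gamma\|_{\rm F}=O(1+F)$, and the quantity $\epsilon^2$ in Lemma~\ref{l:spread} is $O(\eta(1+F)^5)=O(c)$.

For small $c$, we can therefore apply that lemma with $a=\delta/4$ to realize $(m_V+\mu,\Gamma)$ conditionally on $s_U$. The joint distribution has mean $m$ and covariance $C$. Its divergence from $\pi_m$ is at most
\[
|U|\ln2+O\big((1+F)^2\big)+\avg{|\mu|^2}/\delta ,
\]
where $\avg{|\mu|^2}\le F/\delta$. This proves (\ref{e:goal}), and hence (\ref{e:main}). Finally, (\ref{e:ratio}) follows from $G^*\le n$ and the concavity of the logarithm. Theorem~\ref{t:formula} is proved.

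\section{A Tower of Weakly Correlated Layers}\label{s:tower}
From now on, implicit constants are absolute. Each layer of the tower is a member of an orthogonal family of vectors, modified in a bounded number of positions. An orthogonal transform concentrates the original vector on a few positions and spreads the modification over all the others. Taking signs produces the next layer. Almost all of the new layer is thus determined by the small modification, which is barely visible in the covariance matrix.

\subsection{Two matrix constructions}
Let $e_j$ denote a coordinate vector and $\mathbf 1$ the all-ones vector. Put
\[
H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
We use the classical doubling of skew conference matrices,
\begin{align}
W_0=(0),\qquad W_{t+1}=W_t\otimes H+I\otimes B.\label{e:W}
\end{align}
The matrix $W_t$ is indexed by $\{0,1\}^t$. It is skew-symmetric, and its off-diagonal entries are $\pm1$. Since $HB=-BH$, induction gives $W_t^2=-(2^t-1)I$. Induction also shows that the sum of column $j$ is $1$ for $j\ne0$ and $1-2^t$ for $j=0$.

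The next lemma allows the layers to grow. Put $K=4^{11}$ and $b=32K$.

\begin{lemma}\label{l:block}
There are a Hadamard matrix of order $b$, whose set of signed columns we call $\mathcal T$, a matrix $w\in\{0,\pm1\}^{2b\times b}$, and vectors $\sigma(c,\tau)=-\sigma(c,-\tau)\in\{\pm1\}^b$ for $c\in\{0,1\}$ and $\tau\in\mathcal T$, with the following properties.
\begin{enumerate}
\item[(i)] The vector $w\sigma(c,\tau)$ has sign pattern $He_c\otimes\tau$, and its entries have modulus at least $2048$.
\item[(ii)] The vector $w\tau$ has at most $64$ nonzero entries, each of modulus at least $2048$.
\item[(iii)] There is a permutation $\tau\mapsto\tau'$ of $\mathcal T$, commuting with negation, such that $w\tau$ and $w\tau'$ have disjoint supports.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X_0$ consist of the last three rows of $H^{\otimes2}$. The sign pattern of $X_0\tp X_0=4I-\mathbf 1\mathbf 1\tp$ is a Hadamard matrix of order four. It therefore equals $H^{\otimes2}$ up to signed permutations of rows and columns. Take third tensor powers and pad the inner dimension from $27$ to $32$. This gives $X\in\{0,\pm1\}^{64\times32}$ and $X'\in\{\pm1\}^{32\times64}$ such that $XX'$ has sign pattern $H^{\otimes6}$.

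The matrix $M=(I+W_2)^{\otimes11}$ is Hadamard of order $K$. Since $(I+W_2)^2=2(W_2-I)$, the matrix $M'=M^2/\sqrt K$ has entries $\pm1$, and $M\tp M'=\sqrt KM$. Let $\mathcal T$ consist of the vectors $\tau=\pm H^{\otimes5}e_r\otimes Me_k$, and put
\[
w=X\otimes M\tp,\qquad\sigma(c,\tau)=\pm X'e_{(c,r)}\otimes M'e_k .
\]
Then $w\sigma(c,\tau)=\pm\sqrt K\,XX'e_{(c,r)}\otimes Me_k$ and $w\tau=\pm K\,XH^{\otimes5}e_r\otimes e_k$. These give (i) and (ii). For (iii), shift $k$ cyclically.
\end{proof}

\subsection{Definition of the tower}
Let $T$ be a large integer and $t_0=\lceil\log_2T\rceil$. Draw independent fair bits $c_1,\dots,c_{T+1}$ and independent uniform elements $\tau^0,\tau_{t_0+1},\dots,\tau_{T+1}$ of $\mathcal T$. Put $\tau^1=\pm(\tau^0)'$, with a further independent fair sign. Write
\[
j_t=(c_1,\dots,c_t),\qquad\sigma_t=\sigma(c_{t+1},\tau_{t+1}).
\]
We call these variables the \emph{state}. They are not themselves spins.

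A layer at level $t$ is a $2^t\times b$ array of spins. At level $t_0$ there are two \emph{base layers},
\begin{align}
Y^\beta=W_{t_0}e_{j_{t_0}}(\tau^\beta)\tp+e_{j_{t_0}}\sigma_{t_0}\tp,\qquad\beta=0,1 .
\end{align}
Statements about $(Y_{t_0},\tau_{t_0})$ apply to each of the pairs $(Y^\beta,\tau^\beta)$. Dependence on $\tau_{t_0}$ means dependence on $(\tau^0,\tau^1)$.

For $t_0\le t<T$, define $g_t\in\{\pm1\}^{2b}$ by starting from
\[
Be_{c_{t+1}}\otimes\tau_{t+1}+e_{c_{t+1}}\otimes\sigma_{t+1}
\]
and overwriting it by $-\sgn(w\tau_t)$ on the support of $w\tau_t$. At $t=t_0$ we do this for both $\tau^0$ and $\tau^1$, which is consistent by Lemma~\ref{l:block}(iii). The \emph{upper layers} are
\begin{align}
Y_{t+1}=W_te_{j_t}(He_{c_{t+1}}\otimes\tau_{t+1})\tp+e_{j_t}g_t\tp .\label{e:next}
\end{align}
We identify this $2^t\times2b$ array with a $2^{t+1}\times b$ array by splitting each row in half. By (\ref{e:W}), every layer then has the form
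\begin{align}
Y_t=W_te_{j_t}\tau_t\tp+e_{j_t}\sigma_t\tp+E_t.\label{e:form}
\end{align}
Here $E_t$ has at most $128$ nonzero entries. They have modulus two and lie in the two rows with prefix $j_{t-1}$.

We add two kinds of spins. Their randomness will keep the covariance matrix well conditioned.

First, for each coordinate of $g_t$ we add a \emph{triple} of spins. It is uniform among the four triples whose majority equals that coordinate. Let $\bar g_t\in\{\pm1,\pm3\}^{2b}$ list the sums of these triples.

Second, let $\omega_t$ be the tuple consisting of $c_t,c_{t+1},c_{t+2}$, those of $\tau_{t-1},\dots,\tau_{t+2}$ that are defined, $\bar g_t$, and the indicator of $j_t=0$. It has $O(1)$ possible values. For each $t_0\le t<T$ and each value $\omega$, we add a \emph{quadruple} of spins $u_1,\dots,u_4$. It is uniform subject to
\begin{align}
\frac{2+u_1u_3+u_1u_4+u_2u_3-u_2u_4}{4}=1_{\{\omega_t=\omega\}}.\label{e:quad}
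\end{align}
In this way every function of $\omega_t$ becomes a quadratic polynomial in the spins.

The layers, triples and quadruples are the \emph{primary spins}. Only $O(T)$ of them lie outside the upper layers.

\begin{lemma}\label{l:force}
For $t_0\le t<T$, the array
\begin{align}
\ell_t=W_tY_tw\tp+257\,\mathbf 1\bar g_t\tp\label{e:ell}
\end{align}
has no zero entry, and its sign pattern is $Y_{t+1}$. The sum of the absolute values of its entries is a function $\kappa_t(\omega_t)$, which for $t=t_0$ may depend on the choice of base layer.
\end{lemma}
\begin{proof}
Write $j=j_t$ and $W=W_t$. By (\ref{e:form}),
\begin{align*}
\ell_t={}&-(2^t-1)e_j(w\tau_t)\tp+We_j(w\sigma_t)\tp\\
&+WE_tw\tp+257\,\mathbf 1\bar g_t\tp .
\end{align*}
Entries of the third term have modulus at most $256$. Entries of the fourth have modulus between $257$ and $771$. Outside row $j$, the second term therefore decides the sign. In row $j$, the first term decides it on the support of $w\tau_t$, and the fourth term decides it elsewhere. This gives (\ref{e:next}).

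The sum of absolute values is thus the entrywise inner product of $\ell_t$ with (\ref{e:next}). Let $j'$ be $j$ with its last bit flipped. This inner product is a linear combination of the products of $We_j$ and $e_j$ with $e_j$, $We_j$, $We_{j'}$ and $\mathbf 1$, with coefficients determined by $\omega_t$. Only two of these products vary with $j$. They are $\mathbf 1\tp We_j$, which depends on whether $j=0$, and $W_{jj'}=B_{c_t,1-c_t}$. Both are determined by $\omega_t$.
\end{proof}

\subsection{Covariances of the tower}
We need a simple observation about spins that are generated in stages. Suppose that the joint covariance of $(y,z)$ is at most $LI$ and that the covariance of $y$ is at least $cI$. Suppose also that $z$ has average conditional covariance at least $cI$, given variables that determine $y$. Then the standard deviation of $p\tp y+q\tp z$ is at least
\begin{align}
\max\big\{\sqrt c\,|q|,\ \sqrt c\,|p|-\sqrt L\,|q|\big\}.\label{e:stack}
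\end{align}
Hence the joint covariance has a positive lower bound that depends only on $c$ and $L$.

Let $U$ consist of all triples and the first four rows of every layer, so that $|U|=O(T)$. Let $V_0$, $V_1$ and $V$ be the remaining spins of $Y^0$, of $Y^1$ and of the upper layers, respectively.

\begin{lemma}\label{l:cov}
For large $T$, the primary spins have mean zero, and their covariance matrix $C$ has the following properties.
\begin{enumerate}
\item[(i)] Its restriction to the layers is $I+\Gamma$, where $\|\Gamma\|=O(T^{-1/2})$ and $\|\Gamma\|_{\rm F}^2=O(T)$.
\item[(ii)] If $i\in V_0\cup V_1\cup V$ is at level $t$, then $|C_{iU}|=O(2^{-t})$. If $i\in V_\beta$, then also $|C_{iV_{1-\beta}}|=O(2^{-t_0})$.
\item[(iii)] Its eigenvalues lie between two positive absolute constants.
\end{enumerate}
\end{lemma}
\begin{proof}
A quadruple has conditional mean zero given everything else, so it is uncorrelated with all other spins. Negating all the $\tau$'s negates the layers and the vectors $g_t$. Thus the layers and triples have mean zero, even conditionally on $c_1,\dots,c_{T+1}$.

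Assign level $t+1$ to the triples of $g_t$. Among the $\tau$'s, a spin at level $t$ depends only on $\tau_{t-1},\tau_t,\tau_{t+1}$. Spins whose levels differ by at least three are therefore uncorrelated.

(i) Write $Y_t=D_t+Z_t$ with $D_t=W_te_{j_t}\tau_t\tp$, and regard these arrays as vectors. We have $\avg{D_tD_t\tp}=(1-2^{-t})I$. The $D$'s of different layers are uncorrelated, because each can be negated separately without changing their joint law.

The vector $Z_t$ is bounded and supported on one of $2^{t-1}$ disjoint blocks of size $2b$, chosen uniformly. Hence $\avg{Z_tZ_t\tp}$ has norm $O(2^{-t})$ and trace $O(1)$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. For the concatenation $Z$ of all the $Z_t$, the matrix $\avg{ZZ\tp}$ therefore has norm $O(1/T)$ and trace $O(T)$. The cross term between the $D$'s and $Z$ has norm $O(T^{-1/2})$ by Cauchy--Schwarz, and squared Frobenius norm $O(T)$ by Bessel's inequality. This proves (i).

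(ii) Each entry of $Z_t$ is nonzero with probability $O(2^{-t})$. So the covariance of $i$ with any other layer spin is $O(2^{-t})$, and the same bound holds for the contribution of $Z_t$ to the covariance with a triple.

It remains to compare $D_t$ with a triple that depends on $\tau_t$. Such a triple does not depend on $j_{t-2}$. Average over $j_{t-2}$, using
\[
W_t=W_{t-2}\otimes H^{\otimes2}+I\otimes W_2 .
\]
All rows of $W_{t-2}$ except the first have sum $-1$. Outside the first four rows, the averaged entries of $D_t$ are therefore $O(2^{-t})$. Since $i$ is correlated with only $O(1)$ members of $U$, the first claim follows. For the second, only $\sigma_{t_0}$ contributes to the covariance between the base layers. It contributes $O(2^{-t_0})$, and only between equal rows.

(iii) The upper bound follows from (i), because each triple is correlated with $O(1)$ other triples. The conditional covariance of a triple is $I-\mathbf 1\mathbf 1\tp/4$, and that of a quadruple has eigenvalues $1\pm2^{-1/2}$. Two applications of (\ref{e:stack}) give the lower bound.
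\end{proof}

By Lemma~\ref{l:force}, either base layer, together with the triples, determines the upper layers. The next lemma shows what becomes possible when one base layer is unconstrained.

\begin{lemma}\label{l:alt}
For large $T$ there are distributions $\nu_0,\nu_1$ on the primary spins with the following properties.
\begin{enumerate}
\item[(i)] A sample from $\nu_\beta$ is obtained from a sample of the tower by redrawing only $V_\beta\cup V$.
\item[(ii)] $\mathcal H(\nu_\beta)\ge|V|\ln2-O(T)$.
\item[(iii)] Both have mean zero. Their covariance matrices have average $C$ and can be computed from $C$ in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Sigma_\beta=C_{V_\beta V}-C_{V_\beta U}C_{UU}^{-1}C_{UV}$. By Lemma~\ref{l:cov}, it has norm $O(T^{-1/2})$ and squared Frobenius norm $O(T)$. Define the symmetric matrix $C^{(\beta)}$ by adding $\Sigma_\beta$ to the block $(V_\beta,V)$ of $C$ and subtracting $\Sigma_{1-\beta}$ from the block $(V_{1-\beta},V)$. The two matrices have average $C$. We realize $C^{(0)}$, and the other case is identical.

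Draw a sample of the tower. For $i\in V$, let $\mu_i$ be the least-squares linear predictor of $s_i$ from the spins in $U$. For $i\in V_0$, use the predictor from $U\cup V_1$. At level $t$, its coefficient vector has norm $O(2^{-t})$ by Lemma~\ref{l:cov}, and it involves $O(T)$ spins. Hence, for large $T$,
\[
|\mu_i|=O(2^{-t}\sqrt T)\le\tfrac12,\qquad\avg{|\mu|^2}=O(1/T).
\]
Let $\Gamma'$ be the off-diagonal part of $C^{(0)}-\avg{\mu\mu\tp}$ on $V_0\cup V$. Then $\|\Gamma'\|=O(T^{-1/2})$ and $\|\Gamma'\|_{\rm F}^2=O(T)$. Conditionally on the sample, redraw $V_0\cup V$ so as to realize $(\mu,\Gamma')$, using Lemma~\ref{l:gauss} with $a=1/2$.

The new block $(V,V_1)$ is $C_{VU}C_{UU}^{-1}C_{UV_1}$, as required. The quadruples remain uncorrelated with the other spins, and all remaining blocks agree with $C^{(0)}$ by construction. By Lemma~\ref{l:gauss} and (\ref{e:chi}), the conditional entropy of the redrawn spins is at least $|V_0\cup V|\ln2-O(T)$.
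\end{proof}

\section{Hardness of Approximation}\label{s:hard}
We will attach a Boolean formula to each base layer, so that a satisfying assignment releases that layer from its constraints. The use of an assignment must be invisible to every quadratic energy, and the covariance matrix must remain well conditioned. We first build circuits with these two properties.

\subsection{Circuits concealed from pair statistics}
\begin{lemma}\label{l:circuit}
Consider a Boolean circuit with $M$ inputs and gates. Its inputs are spins $u$ and secret bits $x$. In polynomial time one can construct $O(M)$ auxiliary spins $z$, a quadratic polynomial $P(u,z)\ge0$, and a rule for drawing $z$ given an accepted input $(u,x)$, with the following properties.
\begin{enumerate}
\item[(i)] The rule always gives $P(u,z)=0$. Conversely, if $P(u,z)=0$, then $(u,x)$ is accepted for some $x$.
\item[(ii)] The conditional law of one auxiliary spin depends on at most one coordinate of $u$, and each coordinate occurs in this way $O(1)$ times. The conditional law of two auxiliary spins depends on at most two coordinates of $u$. These laws do not depend on $x$ and can be computed from the circuit.
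\item[(iii)] Given $(u,x)$, each auxiliary spin is a function of a fixed set of $O(1)$ fair coins, and each coin is used by $O(1)$ spins.
\item[(iv)] The spins $z$ are drawn in three stages. If the accepted input is random and $u$ has mean zero, then each stage has average conditional covariance at least $cI$, given the input and the earlier stages. Here $c>0$ is absolute.
\end{enumerate}
\end{lemma}
\begin{proof}
We identify spins with bits and assume that all gates are NAND gates. The values of the wires are not included among the auxiliary spins.

\emph{Stage 1.} A sharing of a bit consists of four bits that are uniform subject to having that sum modulo two. Draw a separate sharing for each of the three wires at each gate, and one for each coordinate of $u$. At each gate, include also the $16$ products of a share of the first input with a share of the second. A product $r=pq$ is enforced by the nonnegative penalty $pq-2pr-2qr+3r$.

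Acceptance is now a system of linear equations modulo two. The equations state that each gate is correct, that consecutive sharings of a wire have equal sums, that the input sharings sum to the coordinates of $u$, and that the output is one. Each equation has between $4$ and $20$ \emph{terms}. A term is a share, a product or a coordinate of $u$, and it occurs in $O(1)$ equations.

\emph{Stage 2.} For an equation $y_1+\dots+y_r=e$, put a bit on each edge of the complete graph on $r$ vertices. At vertex $k$, require the sum of $y_k$ and the incident edge bits to be $e$ if $k=1$, and zero otherwise. These conditions are solvable exactly when the equation holds. Draw a uniform solution.

\emph{Stage 3.} Each vertex condition involves $r$ bits $a_1,\dots,a_r$. For each assignment $\alpha$ that violates it, introduce marker bits $p_1,\dots,p_r$ and the penalty
\[
\sum_kp_k1_{\{a_k=\alpha_k\}}+\Big(\sum_kp_k-1\Big)\Big(\sum_kp_k-2\Big).
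\]
This is quadratic and nonnegative. It vanishes exactly when $p$ marks one or two positions, all of them positions where $a$ differs from $\alpha$. Given $a$, draw $p$ from a fixed distribution with dyadic probabilities and full support on these markings.

Let $P$ be the sum of all penalties. Properties (i) and (iii) follow from the construction.

For (ii), fix one or two vertices of one of the complete graphs. The remaining vertices form a nonempty connected graph. Hence the edge bits incident to the chosen vertices are uniform subject only to the conditions at those vertices. It follows that, given all terms, the law of one auxiliary spin depends on at most one term, and the law of two depends on at most two. Two terms involve at most two shares from any sharing. Those shares are independent fair bits, whatever the wire values are. This proves (ii).

For (iv), write the shares as signs. Given the wire values, the shares at a gate and the $16$ products of signs are orthonormal and have mean zero. The first-stage spins are an invertible affine image of them, block by block. In the second stage, the edge bits are pairwise independent and fair given the terms, because the complete graph remains connected after deletion of two edges.

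In the third stage, every solution of a vertex condition has probability bounded below. For each position $k$, there is therefore a constant probability that $a$ differs from $\alpha$ at $k$ and at another position. In that event, two admissible markings differ only at $k$. The average conditional variance of $q\tp p$ is thus at least a constant times $\max_kq_k^2$. Distinct groups of markers are conditionally independent, so (iv) follows.
\end{proof}

\subsection{The reduction}
\begin{proposition}\label{p:red}
There are absolute constants $A_0,T_0,\delta_0>0$ with the following property. Let $\phi_0,\phi_1$ be 3-CNF formulae with at most $N$ clauses each, and let $T\ge T_0$. In time $2^{O(T)}N^{O(1)}$ one can construct a dataset on $n$ spins, where $2^T\le n\le A_0(2^T+N)$, such that:
\begin{enumerate}
\item[(a)] Condition (\ref{e:cond}) holds, $F\le A_0(N+T)$, and at most $A_0(N+T)$ means are nonzero.
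\item[(b)] If at least one formula is unsatisfiable, then $\sup_\theta l(\theta)\ge-A_0(N+T)$.
\item[(c)] From any rational $\theta$ one can compute, in polynomial time, an index $\beta\in\{0,1\}$ such that $G(\theta)\le A_0(N+T)$ if $\phi_\beta$ is satisfiable.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Construction.} Let $u$ consist of the base layers, triples and quadruples. Let $x$ consist of a state and assignments $x^0,x^1$ for the two formulae. The circuit accepts when both of the following hold:
\begin{itemize}
\item the triples and quadruples are consistent with the state;
\item for each $\beta$, either $Y^\beta$ has the value prescribed by the state, or $x^\beta$ satisfies $\phi_\beta$.
\end{itemize}
Recursion (\ref{e:W}) computes a column of $W_{t_0}$ with $O(2^{t_0})=O(T)$ gates. The triples and quadruples need $O(1)$ gates per level. The circuit therefore has size $O(N+T)$.

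Draw a sample of the tower, set $x^0$ and $x^1$ to zero, and draw $z$ as in Lemma~\ref{l:circuit}. The observed spins are the primary spins and $z$. Note that $n-|V|=O(N+T)$.

We turn this distribution into a short list. Each primary spin is a function of $c_1,\dots,c_{T+1}$ and $O(1)$ other coins. Enumerate the $c$'s in full. Replace the other primary coins, and separately the auxiliary coins, by $d$-wise independent families for a large constant $d$. Such families have explicit sample spaces of size $(N+T)^{O(1)}$ \cite{abi}. By Lemma~\ref{l:circuit}(ii) and (iii), the first two moments are unchanged. The resulting list is the dataset.

\emph{Proof of (a).} Condition on $(u,x)$. The conditional covariance of $z$ has $O(1)$ nonzero entries per row. The conditional mean of $z$ is an affine function of $u$ whose linear part has bounded norm. With Lemma~\ref{l:cov}(iii), this gives $\|C\|=O(1)$. Lemma~\ref{l:circuit}(iv) and three applications of (\ref{e:stack}) give the lower bound in (\ref{e:cond}).

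The layers contribute $O(T)$ to $F$. There are $O(N+T)$ other rows, each of bounded norm. Only auxiliary spins can have nonzero means.

\emph{Proof of (b).} Suppose that $\phi_\beta$ is unsatisfiable, and use $Y^\beta$ as $Y_{t_0}$. Regard (\ref{e:ell}) as a linear function of the spins, and define
\[
Q_t=\kappa_t(\omega_t)-\sum_{i,p}(Y_{t+1})_{ip}(\ell_t)_{ip},
\]
where $\kappa_t(\omega_t)$ is expressed through (\ref{e:quad}). This is a quadratic polynomial.

If $P=0$, then $Y^\beta$, the triples and the quadruples are all consistent with some state. Apply Lemma~\ref{l:force} inductively. Wherever $P,Q_{t_0},\dots,Q_{t-1}$ vanish, we have $Q_t\ge0$, with equality exactly when $Y_{t+1}$ is the layer prescribed by that state.

If $\Pi\ge0$ on a finite set and $Q\ge0$ on $\{\Pi=0\}$, then $\Lambda\Pi+Q$ is nonnegative for large $\Lambda$, with zero set $\{\Pi=Q=0\}$. Repeating this step gives a quadratic polynomial $\Pi\ge0$ whose zeros are the common zeros of $P$ and all the $Q_t$. Every data point is a zero. Each zero is determined by its $O(N+T)$ spins outside the upper layers. For the energy $\Lambda\Pi$, as $\Lambda\to\infty$, the log-likelihood therefore tends to
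\[
-\ln\big|\{\Pi=0\}\big|\ge-O(N+T).
\]

\emph{Proof of (c).} Let $\mathcal E$ be the energy of $\theta$. By Lemma~\ref{l:circuit}(ii), averaging $\mathcal E$ over $z$ gives a quadratic polynomial $Q$ in the primary spins. This polynomial does not depend on $x$ and can be computed without a satisfying assignment. By Lemma~\ref{l:alt}(iii), we can compute $\avg Q_{\nu_0}$ and $\avg Q_{\nu_1}$, and
\begin{align}
\avg Q_{\nu_0}+\avg Q_{\nu_1}=2\avg{\mathcal E}_D .
\end{align}
Choose $\beta$ with $\avg Q_{\nu_\beta}\le\avg{\mathcal E}_D$.

Suppose that $\phi_\beta$ is satisfiable. In a sample from $\nu_\beta$, the only part of $u$ that has been altered is $Y^\beta$. The circuit accepts this $u$ with the original state and a satisfying assignment $x^\beta$. Draw $z$ for this input, and call the joint distribution $\nu$. Then
\[
\avg{\mathcal E}_\nu=\avg Q_{\nu_\beta}\le\avg{\mathcal E}_D,\qquad\mathcal H(\nu)\ge|V|\ln2-O(T).
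\]
Inequality (\ref{e:gibbs}) gives $G(\theta)\le(n-|V|)\ln2+O(T)=O(N+T)$.
\end{proof}

\subsection{Proofs of the remaining theorems}
\begin{proof}[Proof of Theorem~\ref{t:gap}]
Apply Proposition~\ref{p:red} to a fixed unsatisfiable formula, so that $T=\Theta(\ln n)$. Fix $\theta$ with $l(\theta)\ge-O(\ln n)$. By (\ref{e:gibbs}), every distribution with the moments of this dataset has entropy $O(\ln n)$.

To obtain a model with finite parameters, mix the dataset with the uniform distribution, giving the latter weight $\zeta>0$. The mixture has full support, so some Ising model has the same first two moments \cite{wj}. By (\ref{e:gibbs}), its entropy is at most $-l(\theta)+o(1)$ as $\zeta\to0$. For small $\zeta$ it inherits the properties in (a), after $\delta_0$ is halved.
\end{proof}

This dataset has $S=O(\ln n)$ and $G^*=n\ln2-O(\ln n)$. It also gives an unconditional bound for a class of formulae. Taking $\nu=\pi_m$ in (\ref{e:gibbs}) shows that $G(\theta)\le\sum_{i<j}J_{ij}C_{ij}$. Hence any formula with $|J_{ij}|=O(|C_{ij}|+|(C^{-1})_{ij}|)$ gains only $O(\ln n)$ on this dataset.

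\begin{proof}[Proof of Theorem~\ref{t:hard}]
Let $\phi$ be a 3-CNF formula with $N$ clauses. In the ETH case, take $T=\lceil\eta N\rceil$ for an arbitrarily small fixed $\eta>0$. In the other case, take $T=\lceil(2/\varepsilon)\log_2N\rceil$. Since $n\ge2^T$, both choices give $k(n)>A_0(N+T)$ for large $N$.

For task (b), use $\phi_0=\phi_1=\phi$ in Proposition~\ref{p:red}. If $\phi$ is unsatisfiable, then $\sup l\ge-k(n)$. Otherwise $G^*\le k(n)$. An algorithm for (b) therefore decides satisfiability.

For task (a), let $\phi_0$ and $\phi_1$ be the two restrictions of $\phi$ obtained by fixing one variable. Run the algorithm on the corresponding dataset up to its time bound, and compute $\beta$ from its output. If there is no valid output, choose $\beta$ arbitrarily. When exactly one restriction is satisfiable, the promise holds and $G(\theta)\ge k(n)$, so $\phi_\beta$ is the unsatisfiable one. Replacing $\phi$ by $\phi_{1-\beta}$ thus preserves satisfiability in every case. After $O(N)$ repetitions no variable remains, and satisfiability is decided.

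The total time is $2^{O(T)}N^{O(1)}$, with exponents independent of $\eta$. For small $\eta$ this contradicts ETH. For the second choice of $T$, the time is polynomial.
\end{proof}

\section{Related Work}\label{s:related}

\subsection{Inverse formulae and complexity}
The mean-field formula is due to Kappen and Rodr\'iguez \cite{kappen}. Its refinements include the small-correlation expansion \cite{sm}, the Bethe formula \cite{rt,nb} and the tree-reweighted formula \cite{sano}. Theorem~\ref{t:hard} applies to all of them, including the tree-reweighted formula with any efficiently computable edge appearance probabilities.

The closest hardness results are those of Bresler, Gamarnik and Shah \cite{bgs} and Montanari \cite{montanari}. They show that accurate recovery of parameters from moments is hard, by reduction from approximate counting. They do not exclude finding a model with a large fraction of the optimal gain. Theorem~\ref{t:hard} excludes this even when the samples themselves are given.

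Efficient parameter recovery is possible when the data come from an Ising model whose total coupling at each spin is bounded \cite{km}. In that setting, moments of bounded order suffice \cite{jayakumar}. Our setting makes neither assumption about the source of the data. Approximation ratios have also been studied for the log-partition function \cite{lr,cs}, which belongs to the direct problem.

Albanna \emph{et al.} \cite{albanna} showed that the \emph{minimum} entropy compatible with given means and covariances grows only logarithmically with $n$. In Theorem~\ref{t:gap}, the \emph{maximum} entropy is logarithmic.

\subsection{Sources of the techniques}
Lemma~\ref{l:gauss} uses the dichotomized Gaussian \cite{macke}. Li and Risteski \cite{lr} used Gaussian rounding to obtain entropy bounds. Lemma~\ref{l:spread} is a clipped variant of the conditional linear family of Qaqish \cite{qaqish}.

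The rank-three realization of the sign pattern of a Hadamard matrix of order four, and its tensor powers, are standard in the study of sign rank; see \cite{forster} for that subject. Lemma~\ref{l:circuit} combines secret sharing of wires, as in private circuits \cite{isw}, with the parity conditions of Tseitin \cite{tseitin}. Deciding satisfiability by repeatedly choosing between two formulae is the self-reduction argument of Selman \cite{selman}.

\section{Conclusion}\label{s:con}
We have determined the worst-case approximability of the Ising likelihood gain for data with $C\succeq\delta I$, for small fixed $\delta$ and under ETH. The best efficiently attainable fraction is $\Theta(\ln n/n)$, and a formula requiring one matrix inversion attains it. Both bounds come from the same harmonic sum. A spin needs a squared multiple correlation of order $1/r$ with $r$ earlier spins before they can force its value, and the tower shows that this much can suffice.

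The constants in our construction are very large, and we have not tried to optimize them. The hard instances also rely on couplings that grow with $n$. We do not know the best ratio when the competing models have couplings of bounded size, or whether the guarantee of Theorem~\ref{t:formula} has an analogue without a lower bound on the spectrum. Finally, Lemma~\ref{l:gauss} implies that the formula attains a constant fraction of the gain for unbiased data with $\|C-I\|\le1/4$. It would be interesting to locate the condition number at which a constant fraction ceases to be attainable.

\end{document}
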